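# A Short Proof of Linear Convergence for Asynchronous Parallel Optimization Under the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous processors act at different times and on outdated information, and the bookkeeping this requires tends to make convergence proofs long. We give a short, self-contained proof of the theorem of Yazdani and Hale that asynchronous block coordinate descent converges linearly under the Polyak-Łojasiewicz condition. The proof treats a window of $B$ time steps, where $B$ bounds the delays, as a single inexact gradient step. It needs no auxiliary lemmas, keeps the original contraction factor, and drops the assumption that there are finitely many minimizers. It also gives an explicit stepsize range, which a quadratic example shows to be optimal up to an absolute constant.

## I. Introduction

Large optimization problems are often split among processors that cannot afford to wait for one another. In the partially asynchronous model [1], each of $n$ processors owns a block of variables, updates it at least once every $B$ time steps, and reads the other blocks with delay less than $B$.

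We study this model for objectives satisfying the Polyak-Łojasiewicz (PL) condition, under which linear convergence of ordinary gradient descent takes a few lines to prove, without convexity [2], [3]. Yazdani and Hale [4, Theorem 1] gave the asynchronous counterpart: with a small stepsize $\gamma$ and PL constant $\mu$, the error after $kB$ steps is $O((1-\gamma\mu)^k)$. Their proof uses four lemmas, a recursion spanning several windows, and a simultaneous induction on two sequences.

That approach goes back to Tseng [5], who worked under an error-bound condition. Linear rates under such conditions were later extended to nonsmooth problems in [6], [7]. The usual route, seen for example in [6, Lemma 7], sums one-step descent estimates, separately bounds the remaining optimality gap, and then combines the two. For delayed *full* gradients, Choi, Choi, and Seok [8] obtain a PL rate from a one-step inequality and a lemma on delayed sequences; general lemmas of this kind appear in [9]. Their one-step inequality requires every block to move at every step.

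We instead expand the objective only once per window, at the point where the window starts. Every block is updated within the window, so the full gradient at that point appears directly. Communication delays and movement during the window are covered by the same estimate.

***Contributions:***

- We prove [4, Theorem 1] in full from one distance bound and one chain of inequalities. We know of no simpler proof. The constants are explicit, and nothing is assumed about the set of minimizers.
- We deduce linear convergence of the iterates and recover the result of [4] under the Regularity Condition. In a separate example, we show that the stepsize order $1/(LB\sqrt n)$, with $L$ the Lipschitz constant of the gradient, cannot be improved in general.
- The closest work is [4], and our contribution is a shorter route built from known tools. Treating an epoch as one inexact gradient step is familiar from shuffling methods [10], [11], and updates are grouped by windows for asynchronous games in [12]. The polarization identity is used in the same way in [8], [10], [11]. Adding recent squared steps to the objective to form a Lyapunov function is done in [13]. Our distance bound is a variant of the standard one in [1, Section 7.5].

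Section II fixes the model and Section III states the results. Section IV contains the example and Section V concludes. The Appendix contains the entire proof of the main theorem.

## II. Background and Asynchronous Algorithm

The setting and notation are those of [4]. Norms are Euclidean and $[n]=\{1,\dots,n\}$.

### A. Optimization Problem

The goal is to minimize a differentiable function $f:\mathbb R^m\to\mathbb R$ for which $f^*=\inf f$ is finite.

**Definition 1.** *(PL Inequality)* For $\mu>0$, the function $f$ is $\mu$-PL if
$$
\tfrac12\|\nabla f(z)\|^2\ge\mu\,(f(z)-f^*)\qquad\text{for all } z\in\mathbb R^m. \tag{1}
$$

**Assumption 1.**

1. The objective satisfies (1).
2. Its gradient is Lipschitz with constant $L>0$. Integrating along a segment then gives, for all $y$ and $z$,
$$
f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\tfrac L2\|z-y\|^2. \tag{2}
$$

In [4] the set of stationary points is also required to be nonempty and finite. We do not need this, so rank-deficient least squares problems are covered.

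### B. Asynchronous Parallel Block Coordinate Descent

Split $x=(x_1,\dots,x_n)$ into blocks $x_i\in\mathbb R^{m_i}$, and let $\nabla_i f$ be the $i$th block of $\nabla f$. Processor $i$ keeps a copy $x^i(t)$ of the whole vector and updates block $i$ at the times in $T^i\subseteq\{0,1,2,\dots\}$. The true state $x(t)=(x^1_1(t),\dots,x^n_n(t))$ takes each block from its owner. Each copy consists of possibly outdated blocks of the true state:
$$
x^i_j(t)=x_j\big(\tau^i_j(t)\big),\qquad \tau^i_j(t)\le t,\qquad \tau^i_i(t)=t. \tag{3}
$$

**Algorithm 1** (Asynchronous BCD). Given $x(0)$ and $\gamma>0$, for $t=0,1,2,\dots$ set
$$
x(t+1)=x(t)+\gamma s(t),\qquad
s_i(t)=\begin{cases}-\nabla_i f(x^i(t)) & t\in T^i,\\ 0 & t\notin T^i.\end{cases} \tag{4}
$$

For $t<0$ we put $x(t)=x(0)$ and $s(t)=0$. Thus all copies agree at time $0$. A remark in the Appendix covers unequal initial copies.

**Assumption 2.** For some integer $B\ge1$ and all $i,j\in[n]$:

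1. Any $B$ consecutive nonnegative times include an element of $T^i$.
2. If $t\in T^i$, then $t-B<\tau^i_j(t)\le t$.

## III. Convergence Analysis

We state the main theorem for PL functions and then specialize it to the Regularity Condition.

### A. Convergence Under the PL Inequality

For $k\ge0$, define
$$
F_k=f(x(kB))-f^*,\qquad S_k=\sum_{\tau=(k-1)B}^{kB-1}\|s(\tau)\|^2 .
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and set*
$$
\gamma_0=\min\left\{\frac13,\ \frac1{2\mu},\ \frac1{4LB\sqrt n}\right\}.
$$
*For every $\gamma\in(0,\gamma_0)$ and every $k\ge0$, Algorithm 1 satisfies*
$$
F_k+\gamma^2S_k\le(1-\gamma\mu)^kF_0. \tag{5}
$$
*In particular, for any positive $\eta\ge F_0$,*
$$
F_k\le(1-\gamma\mu)^{k-1}\eta\qquad\text{and}\qquad \gamma^2S_k\le(1-\gamma\mu)^{k-1}\eta. \tag{6}
$$

*Proof:* Given in the Appendix. ∎

The two bounds in (6) are exactly the conclusions of [4, Theorem 1].

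Working with whole windows also avoids a difficulty in the original argument. The one-step inequality [4, Eq. (6)] is derived as though every processor updates at time $t$. If $B\ge2$, $F_0>0$, and no processor updates at $t=0$, that inequality would force $f$ to decrease while the state stays fixed. Our proof uses only that each processor updates somewhere in each window.

**Corollary 1.** *In the setting of Theorem 1, let $\rho=(1-\gamma\mu)^{1/(2B)}$. Then $x(t)$ converges to a minimizer $\bar x$ of $f$, and $\|x(t)-\bar x\|\le\sqrt{F_0}\,\rho^t/(1-\rho)$ for all $t\ge0$.*

*Proof:* For $kB\le t<(k+1)B$, (5) gives
$$
\|x(t+1)-x(t)\|^2\le\gamma^2S_{k+1}\le F_0\,\rho^{2t}.
$$
Taking square roots and summing the geometric series gives a limit $\bar x$ and the stated bound. Since $F_k\to0$ and $f$ is continuous, $f(\bar x)=f^*$. ∎

### B. Convergence Under RC

**Definition 2.** *(Regularity Condition [14])* For $\alpha,\beta>0$, the function $f$ is $\mathrm{RC}(\alpha,\beta)$ if it has a minimizer $x^*$ such that, for all $z$,
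$$
\langle\nabla f(z),z-x^*\rangle\ge\tfrac1\alpha\|\nabla f(z)\|^2+\tfrac1\beta\|z-x^*\|^2 .
$$

The reduction to the PL case in the next proof is [4, Lemma 1], repeated for completeness.

**Theorem 2.** *Suppose $f$ is $\mathrm{RC}(\alpha,\beta)$ with $L$-Lipschitz gradient, and Assumption 2 holds. Then Theorem 1 and Corollary 1 apply with $\mu=1/(\beta^2L)$ and $\bar x=x^*$.*

*Proof:* Definition 2 and the Cauchy-Schwarz inequality give $\|z-x^*\|\le\beta\|\nabla f(z)\|$, so $x^*$ is the only minimizer. By (2) with $y=x^*$,
$$
f(z)-f^*\le\tfrac L2\|z-x^*\|^2\le\tfrac{\beta^2L}2\|\nabla f(z)\|^2,
$$
which is (1) with the stated $\mu$. ∎

## IV. Case Study

Stepsizes of order $1/(LB\sqrt n)$ were already known to make the steps square summable [6, Theorem 5]. We show that this order cannot be improved in general, so the short proof loses only a constant factor in the stepsize. Theorem 1 does not depend on this section. We use a generating function, as [15] does for delayed gradient descent on quadratics. Related lower bounds for randomized coordinate descent appear in [16].

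Let $B\ge2$ and $n=16^q$ with an integer $q\ge2$, and take scalar blocks. Let $J$ be the $4\times4$ all-ones matrix, and let $W$ be the Kronecker product of $2q$ copies of $2I-J$. The matrix $2I-J$ has square $4I$ and row sums $-2$. Hence $W$ is a symmetric $\pm1$ matrix with unit diagonal, $W^2=nI$, and $W\mathbf 1=\sqrt n\,\mathbf 1$. Put
$$
f(x)=\tfrac12x^THx,\qquad H=2I+W/\sqrt n .
$$
The eigenvalues of $H$ lie in $\{1,3\}$. Thus Assumption 1 holds with $\mu=1$ and $L=3$, and $\gamma_0=1/(12B\sqrt n)$.

Start from $x(0)=\mathbf 1$ and let every processor update at every time. Set $\tau^i_j(t)=\max\{0,t-B+1\}$ if $j\ne i$ and $W_{ij}=1$, and $\tau^i_j(t)=t$ otherwise. This schedule satisfies Assumption 2.

**Proposition 1.** *In this example, $x(t)$ is unbounded for every $\gamma\ge32/(B\sqrt n)=384\gamma_0$.*

*Proof:* Each row of $W$ has $(n+\sqrt n)/2-1\ge n/2$ off-diagonal entries equal to $1$. So the entries of $H$ that multiply delayed values have the same sum $a\ge\sqrt n/2$ in every row. Since $H\mathbf 1=3\cdot\mathbf 1$, induction gives $x(t)=u(t)\mathbf 1$, where $u(t)=1$ for $t\le0$ and
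$$
u(t+1)-u(t)=-\gamma\big[(3-a)u(t)+a\,u(t-B+1)\big],\qquad t\ge0 .
$$
The increments $v(t)=u(t+1)-u(t)$ vanish for $t<0$, and they satisfy $v(0)=-3\gamma$ and
$$
v(t)-v(t-1)=-\gamma\big[(3-a)v(t-1)+a\,v(t-B)\big],\qquad t\ge1 .
$$
Suppose $u$ is bounded. Then $G(z)=\sum_{t\ge0}v(t)z^t$ converges for $0\le z<1$, and the recursion gives
$$
P(z)G(z)=-3\gamma,\qquad P(z)=1-z-\gamma z\big[a(1-z^{B-1})-3\big].
$$
In particular, $P$ has no zero in $[0,1)$.

At $z_0=1-1/B$ we have $z_0\ge1/2$ and, by Bernoulli's inequality, $z_0^{B-1}\le1/2$. The bracket in $P(z_0)$ is therefore at least $\sqrt n/4-3\ge\sqrt n/16$, because $\sqrt n\ge16$. It follows that $P(z_0)\le1/B-\gamma\sqrt n/32\le0$. Since $P(0)=1$, there is a zero in $(0,z_0]$, a contradiction. ∎

## V. Conclusions

Linear convergence of asynchronous block coordinate descent under the PL condition follows from one application of the descent inequality per window. The argument gives the rate of [4] with explicit constants and a stepsize range of optimal order. A natural next question is whether the constrained and nonsmooth analyses in [5]–[7] can be shortened in the same way.

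## References

Result and equation numbers in [4] and [6] refer to the arXiv versions.

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[2] B. T. Polyak, "Gradient methods for minimizing functionals," *Zh. Vychisl. Mat. Mat. Fiz.*, vol. 3, no. 4, pp. 643–653, 1963.

[3] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *ECML PKDD*, 2016, pp. 795–811.

[4] K. Yazdani and M. Hale, "Asynchronous parallel nonconvex optimization under the Polyak-Łojasiewicz condition," arXiv:2102.04547, 2021.

[5] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.*, vol. 1, no. 4, pp. 603–619, 1991.

[6] Y. Zhou, Y. Liang, Y. Yu, W. Dai, and E. P. Xing, "Distributed proximal gradient algorithm for partially asynchronous computer clusters," *J. Mach. Learn. Res.*, vol. 19, 2018; arXiv:1704.03540.

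[7] L. Cannelli, F. Facchinei, G. Scutari, and V. Kungurtsev, "Asynchronous optimization over graphs: Linear convergence under error bound conditions," arXiv:2010.09057, 2020.

[8] H. J. Choi, W. Choi, and J. Seok, "Non-ergodic linear convergence property of the delayed gradient descent under the strongly convexity and the Polyak-Łojasiewicz condition," arXiv:2308.11984, 2023.

[9] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," *J. Mach. Learn. Res.*, vol. 24, no. 158, pp. 1–75, 2023.

[10] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, and M. van Dijk, "A unified convergence analysis for shuffling-type gradient methods," arXiv:2002.08246, 2020.

[11] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," arXiv:2006.05988, 2020.

[12] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111, 2025.

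[13] T. Sun, R. Hannah, and W. Yin, "Asynchronous coordinate descent under more realistic assumptions," arXiv:1705.08494, 2017.

[14] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, pp. 1985–2007, 2015.

[15] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," arXiv:1806.10188, 2018.

[16] Y. K. Cheung, R. Cole, and Y. Tao, "Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism," arXiv:1811.05087, 2018.

## VI. Appendix

*Proof of Theorem 1:* Fix $k\ge0$ and write
$$
y=x(kB),\qquad g=\nabla f(y),\qquad R^2=\gamma^2B\,(S_k+S_{k+1}).
$$
Let $U$ be the set of updates in the window, that is, the pairs $(i,t)$ with $t\in T^i$ and $kB\le t<(k+1)B$. There are at most $nB$ such pairs, and by Assumption 2.1 every $i\in[n]$ occurs in at least one.

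*Distance bound.* Suppose $z$ has blocks $z_j=x_j(t_j)$ with $|t_j-kB|\le B$. By (4), $z_j-y_j$ is $\pm\gamma$ times a sum of at most $B$ of the vectors $s_j(\tau)$ with $(k-1)B\le\tau<(k+1)B$. The Cauchy-Schwarz inequality gives
$$
\|z-y\|^2\le\sum_{j=1}^n\gamma^2B\sum_{\tau=(k-1)B}^{(k+1)B-1}\|s_j(\tau)\|^2=R^2. \tag{7}
$$
This applies to $z=x((k+1)B)$. By (3) and Assumption 2.2, it also applies to $z=x^i(t)$ for each $(i,t)\in U$, so that
$$
\|g_i+s_i(t)\|^2=\|\nabla_if(y)-\nabla_if(x^i(t))\|^2\le L^2R^2. \tag{8}
$$

*Descent across the window.* Apply (2) from $y$ to $x((k+1)B)$, use (4) and (7), and expand each inner product by polarization:
$$
\begin{aligned}
F_{k+1}-F_k
&\le\gamma\sum_{(i,t)\in U}\langle g_i,s_i(t)\rangle+\frac L2R^2\\
&=\frac\gamma2\sum_{(i,t)\in U}\Big(\|g_i+s_i(t)\|^2-\|g_i\|^2-\|s_i(t)\|^2\Big)+\frac L2R^2\\
&\le-\frac\gamma2\|g\|^2-\frac\gamma2S_{k+1}+\frac12\big(\gamma nBL^2+L\big)R^2\\
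&\le-\gamma\mu F_k-\frac\gamma2S_{k+1}+\frac\gamma6\,(S_k+S_{k+1}).
\end{aligned}
$$
The third line uses (8) and the two properties of $U$. The fourth uses (1), the definition of $R^2$, and $n(\gamma LB)^2+\gamma LB\le\frac1{16}+\frac14<\frac13$.

Set $V_k=F_k+\frac\gamma3S_k$. Rearranging and using $1-\gamma\mu\ge\frac12$, we obtain
$$
V_{k+1}\le(1-\gamma\mu)F_k+\frac\gamma6S_k\le(1-\gamma\mu)V_k. \tag{9}
$$
Since $S_0=0$ and $\gamma^2\le\gamma/3$, it follows that $F_k+\gamma^2S_k\le V_k\le(1-\gamma\mu)^kF_0$. This is (5), and (6) follows because both terms on the left are nonnegative. ∎

*Remark (unequal initial copies).* Suppose the copies $x^i(0)$ are arbitrary, with their entries carrying time stamps at most $0$. By Assumption 2.2, an update at time $t\ge B$ reads only values with positive time stamps, for which (3) holds. The proof therefore gives (9) unchanged for all $k\ge1$. Hence (6) holds for all $k\ge0$, with the same $\gamma_0$ and any positive $\eta\ge\max\{V_0,V_1\}$.
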